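# HOW MUCH CAN A DEEP RELU NETWORK BEND NEAR ITS INITIALIZATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random walk analysis seeks to bound the nonlinearity of a trained ReLU network using only the distance that its weights have moved. We find the sharp width exponent for an estimate of this kind. Our setting is one-dimensional input, any fixed depth, width $m$, Gaussian initialization and a frozen input layer. Let each hidden matrix move by a small constant in spectral norm and a small power of $m$ in Frobenius norm. We prove that, with high probability, every resulting network has discrete curvature at most $m^{1/2+\varepsilon}$ on a fixed grid of at most $m^{0.9}$ points, once a vanishing fraction of the points is discarded. The exponent $1/2$ is attained. Within this neighborhood, test loss $O(n^{-2})$ on $C^1$ targets therefore requires width $n^{2-o(1)}$, and fitting arbitrary bounded labels on $n$ equally spaced points requires width $n^{4-o(1)}$. Explicit weights match both exponents. If only the spectral norm is constrained, the fitting exponent is exactly $3$.

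## 1 INTRODUCTION

The paper *A Mechanism of Implicit Regularization in Deep Learning* (Anonymous, n.d.; below, MIR) views the slope of a ReLU network along a path as a Gaussian random walk, with one step at each breakpoint. It aims at *a priori* estimates, which use no information about training other than the size of the weight change. At initialization, the expected number of breakpoints is linear in the number of units (Hanin & Rolnick, 2019). After training, MIR counts them only for a surrogate network whose preceding layer has been linearized. In the actual network, oscillations can multiply from layer to layer (Telgarsky, 2016), and training has $m^2$ parameters per layer with which to arrange this.

**Question 1.** *How much curvature can a small change of weights create in a deep network?*

MIR goes on to state a test loss of $O(n^{-2})$ for $C^1$ targets and $n$ samples, at a width that is an unspecified polynomial.

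**Question 2.** *What is the least width at which this rate is possible near initialization?*

That polynomial comes from the convergence theorem of Allen-Zhu et al. (2019), in which stochastic gradient descent (SGD) fits the data inside a small Frobenius ball.

**Question 3.** *How far can the width in such a convergence theorem be lowered?*

We determine the three exponents for the architecture and input embedding of MIR's generalization theorem. The lower bounds hold simultaneously for all weights in the neighborhood described in the abstract. They therefore apply to any optimizer that stays there, even one that knows the target.

**Difference from kernel lower bounds.** The usual linearization in the weights is accurate in a ball whose radius tends to zero with the width. Our neighborhood allows the hidden features to change by a constant amount, and the proof never linearizes in the weights. It uses the fact that an *integrated* random walk is transient, so that forcing it to cross zero many times has a cost in Frobenius norm.

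**Our Contributions.** For fixed depth, a frozen input layer and one-dimensional input, we prove the following.

- Throughout the neighborhood, the curvature is at most $m^{1/2+\varepsilon}$ outside a small exceptional set. Rank-one changes attain the exponent (Theorem 2).
- For one explicit $C^1$ target, every network in the neighborhood has test loss at least $m^{-1-\varepsilon}$. Loss $O(m^{-1}\log^8m)$ is attainable for every Lipschitz target (Theorem 5).
- The width needed to fit all bounded labels on $n$ equally spaced points is $n^{4+o(1)}$ for small Frobenius changes and $n^{3+o(1)}$ for small spectral changes (Theorem 6).

The matching upper bounds are constructions. We do not claim that SGD finds them.

## 2 PRELIMINARIES AND NOTATION

**Notation.** We write $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $\circ$ for the entrywise product, and $\phi(z)=\max\{z,0\}$. The depth $L\ge1$ is fixed and $m$ is sufficiently large. Positive constants $c,C$ may depend on $L$, on $\varepsilon$ and on the target function. *With high probability* (w.h.p.) means with probability $1-e^{-\Omega(\log^2m)}$ over the initialization.

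**Network structure.** Following Appendix A.2 of MIR, we place the input on a half circle and add a bias coordinate:
$$x(s)=(\cos\pi s,\ \sin\pi s,\ 1)/\sqrt2,\qquad s\in[0,1].$$
The entries of $A\in\mathbb R^{m\times3}$ and $W^1,\dots,W^L\in\mathbb R^{m\times m}$ are $\mathcal N(0,2/m)$, those of $B\in\mathbb R^m$ are $\mathcal N(0,2)$, and all are independent. For a weight change $\Delta=(\Delta^1,\dots,\Delta^L)$, set
$$g^0=Ax,\qquad h^l=\phi(g^l),\qquad g^l=(W^l+\Delta^l)h^{l-1},\qquad f_\Delta=B^\top h^L .$$
A norm of $\Delta$ means the maximum over the layers. Our neighborhood is
$$\mathbb B(R)=\{\Delta:\ \|\Delta\|_2\le\omega,\ \|\Delta\|_F\le R\},$$
where $\omega=\omega(L)\in(0,1)$ is the constant of Lemma 4. At sufficiently large polynomial width, the SGD iterates considered in MIR have $\|\Delta\|_F=o(1)$, so they lie in $\mathbb B(1)$.

**Dataset and loss function.** A *grid* consists of the points $s_k=(k+\theta)/n$, $0\le k\le n-1$, where $n\ge3$ and $\theta\in[0,1]$. We let $H^l\in\mathbb R^{m\times n}$ have columns $h^l(s_k)$. The training and test losses are
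$$\widehat{\mathcal L}(\Delta)=\frac1{2n}\sum_k(f_\Delta(s_k)-y_k)^2,\qquad \mathcal L(\Delta)=\frac12\int_0^1(f_\Delta-f^*)^2\,ds .$$

**Gaussian concentration.** We use standard net arguments and singular value bounds for random matrices (Vershynin, 2018), together with the following form of Gaussian isoperimetry.

**Theorem 1** (Borell, 1975; Sudakov & Tsirelson, 1974). *Let $W$ have independent $\mathcal N(0,2/m)$ entries. If $\mathbb P(W\in\mathcal E)\ge1/2$, then $\mathbb P(\operatorname{dist}_F(W,\mathcal E)\ge r)\le e^{-mr^2/4}$.*

Consequently, given at most $e^{Km}$ such sets with $K\ge1$, the matrix $W$ is within distance $3\sqrt K$ of a point of each of them, with probability at least $1-e^{-m}$.

## 3 UNIFORM RANDOM WALK ANALYSIS

**Definition 3.1** (Steps of a Sequence). For $u=(u_0,\dots,u_{n-1})$, define $\mathcal Du\in\mathbb R^n$ by
$$(\mathcal Du)_{-1}=u_0,\qquad(\mathcal Du)_0=n(u_1-u_0),\qquad(\mathcal Du)_k=n^{3/2}(u_{k+1}-2u_k+u_{k-1})\quad(1\le k\le n-2).$$
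We call $-1$ and $0$ the *boundary* indices. On matrices, $\mathcal D$ acts on each row.

The *curvature* $|\mathcal Du|$ is a discrete Sobolev norm of order two. The map $\mathcal D$ is invertible: if $z=\mathcal Du$, then
$$n^{3/2}u_t=n^{3/2}z_{-1}+n^{1/2}t\,z_0+\sum_{k=1}^{t-1}(t-k)z_k. \tag{1}$$
Thus $u$ is an integrated Gaussian random walk when $z$ is a standard Gaussian vector.

**Theorem 2** (Sharp A Priori Curvature Estimate).

*(a) For every $\varepsilon\in(0,1)$ there is $\alpha=\alpha(L,\varepsilon)>0$ with the following property. Fix a grid with $n\le m^{0.9}$. W.h.p., for every $\Delta\in\mathbb B(m^\alpha)$ there is $u\in\mathbb R^n$ such that*
$$|\mathcal Du|\le m^{1/2+\varepsilon},\qquad \#\{k:u_k\ne f_\Delta(s_k)\}\le m^{-\alpha}n .$$

*(b) Fix a grid with $n\le m/\log^4m$. W.h.p., for every $u$ with $|\mathcal Du|\le c\sqrt m$ there is a rank-one change of $W^L$, of norm at most $C|\mathcal Du|/\sqrt m$, such that $f_\Delta(s_k)=f_0(s_k)+u_k$ for all $k$.*

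Part (a) uses $B$ only through the bound $|B|\le2\sqrt m$. It therefore also covers a trained output layer of that norm.

### 3.1 Why Depth Does Not Multiply the Curvature

Call the edge $(k,k+1)$ a *crossing* of $u$ if exactly one of $u_k,u_{k+1}$ is positive. Let $N(u)$ be the number of crossings, and put
$$Z(u)=\sum_{\text{crossings }(k,k+1)}n|u_{k+1}-u_k| .$$
Applying ReLU to $u$ creates $N(u)$ breakpoints, whose gradient gaps add up to $Z(u)$. Our key lemma bounds both quantities against an adversary who sees the walk before perturbing it.

**Lemma 3** (Crossings Are Costly). *Let $n\le m$, and let $K$ be an integer with $\log m\le K\le m$. Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, where $K^{-2}I\preceq\Sigma\preceq K^2I$. With probability at least $1-1/(2m)$, for every $p\in\mathbb R^n$ the sequence $u=\mathcal D^{-1}(X+p)$ satisfies*
$$N(u)+Z(u)^2\le\Lambda(1+|p|^2),\qquad \Lambda=\exp\big(C_1\sqrt{\log m\log K}\big),$$
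*where $C_1\ge10$ is an absolute constant.*

In a deep network the covariance $\Sigma$ depends on $\Delta$, which may in turn depend on all the random weights. We handle this by showing that few crossings in one layer leave few possibilities for the input to the next. Theorem 1 then treats all these possibilities at once.

Let $\mathcal R_K$ be the set of $m\times n$ matrices whose $n$ singular values all lie in $[1/K,K]$. The next lemma starts the induction. It also supplies units that stay active, which keep the walk from degenerating.

**Lemma 4** (Initialization). *There are $c_0,\omega\in(0,1)$, depending only on $L$, such that for each grid with $n\le m/\log^4m$ the following hold w.h.p. for all layers.*

1. *$\|A\|_2,\|W^l\|_2\le3$ and $|B|\le2\sqrt m$.*
2. *At $\Delta=0$, the set $S_l$ of units with $g_i^l\ge m^{-1/2}$ on $[0,1]$ has size at least $2c_0m$.*
3. *Whenever $\|\Delta\|_2\le\omega$, at least $c_0m$ units of layer $l$ have $g_i^l>0$ on $[0,1]$.*
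4. *$\mathcal DH^0\in\mathcal R_C$.*
5. *At $\Delta=0$, $\sigma_{\min}(\mathcal DH^l)\ge c$.*

Both lemmas are proved in Appendix A.

### 3.2 Proof of Theorem 2

**Part (a).** Put $R=m^\alpha$. Let $P_l(K)$ be the following property of $(A,W^1,\dots,W^l)$.

> There is a set $\mathcal U\subset\mathcal R_K$ of size at most $e^{Km}$ such that, for every $\Delta\in\mathbb B(R)$, there are $U\in\mathcal U$ and a matrix $\widetilde H$ with $\|\mathcal D\widetilde H-U\|_F\le K$, where $\widetilde H$ differs from $H^l$ in at most $ln/(LR)$ columns.

By Lemma 4(4), $P_0(\lceil R\rceil)$ holds w.h.p., with $\mathcal U=\{\mathcal DH^0\}$.

Suppose that $P_{l-1}(K)$ holds w.h.p. for an integer $K\in[R,m]$. We show that $P_l(\lceil\Lambda^3\rceil)$ holds w.h.p., where $\Lambda\ge K^{10}$ is as in Lemma 3. Condition on the earlier layers and fix $\mathcal U$. The matrix $W=W^l$ is still Gaussian. We intersect the events constructed below with those of Lemma 4.

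For $\Delta\in\mathbb B(R)$, take $U$ and $\widetilde H$ from $P_{l-1}(K)$ and put $\tilde g=(W+\Delta^l)\widetilde H$. Since $\|\mathcal D\widetilde H\|_2\le2K$,
$$\mathcal D\tilde g=WU+E,\qquad\|E\|_F\le3K+2KR\le K^3. \tag{2}$$

**Step 1: the layer has few crossings.** For $U\in\mathcal U$, let $\mathcal E_U$ consist of the matrices $W'$ for which every row of $\sqrt{m/2}\,W'U$ satisfies the conclusion of Lemma 3. For Gaussian $W'$ these rows have covariance $U^\top U$, so $\mathcal E_U$ has probability at least $1/2$.

By Theorem 1, w.h.p. each $\mathcal E_U$ contains some $W'$ with $\|W-W'\|_F\le3\sqrt K$. Then $\|\mathcal D\tilde g-W'U\|_F\le2K^3$. Write $N_i=N(\tilde g_i)$ and $Z_i=Z(\tilde g_i)$ for row $i$. Applying Lemma 3 to each $\sqrt{m/2}\,\tilde g_i$ and summing gives $\sum_i(N_i+\frac m2Z_i^2)\le\Lambda m(1+2K^6)$. Hence, for all $\Delta$ simultaneously,
$$\sum_iN_i\le\Lambda^2m,\qquad\sum_iZ_i^2\le\Lambda^2. \tag{3}$$

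**Step 2: separate the old gaps from the new ones.** Let $S$ be the set of at least $c_0m$ active units given by Lemma 4(3) for this $\Delta$. Define rows $F_i=\tilde g_i$ for $i\in S$ and $F_i=\phi(\tilde g_i)$ otherwise. Then $F$ agrees with $H^l$ in every column where $\widetilde H$ agrees with $H^{l-1}$.

For $i\notin S$ and $1\le k\le n-2$, set
$$G_{ik}=\mathbf 1\{\tilde g_{ik}>0\},\qquad J_{ik}=n\sum_{k'=k\pm1}|\tilde g_{ik'}|\,\mathbf 1\{\text{the edge joining }k,k'\text{ is a crossing of }\tilde g_i\}.$$
In the rows of $S$ and in the boundary columns, set $G_{ik}=1$ and $J_{ik}=0$.

The quantity $\phi(z')-\mathbf 1\{z>0\}z'$ equals $|z'|$ if exactly one of $z,z'$ is positive, and is zero otherwise. Therefore
$$\mathcal DF=G\circ\mathcal D\tilde g+\sqrt n\,J+E_\partial, \tag{4}$$
where $E_\partial$ is supported on the two boundary columns. The function $\phi(z)-z$ is $1$-Lipschitz and vanishes at zero, so the entries of $E_\partial$ are dominated in absolute value by those of $\mathcal D\tilde g$. Thus $\|E_\partial\|_F\le\sqrt2\|\mathcal D\tilde g\|_2\le2K^3$.

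Row $i$ of $J$ is nonnegative, has at most $2N_i$ nonzero entries, and has sum at most $Z_i\le\Lambda$. Round the entries down to multiples of $m^{-2}$ to obtain $\bar J$. Then $\sqrt n\|J-\bar J\|_F\le1$.

**Step 3: smooth the places where new gaps accumulate.** We use the stopping-time decomposition of Calderón & Zygmund (1952). Put $\mu_k=\sum_iZ_i\bar J_{ik}$. By (3) and Cauchy–Schwarz,
$$\sum_k\mu_k\le\Lambda^2,\qquad|\bar Jz|^2\le\sum_k\mu_kz_k^2\quad(z\in\mathbb R^n). \tag{5}$$
Bisect $\{1,\dots,n-2\}$ repeatedly, as evenly as possible, down to single points. Select the maximal intervals on which the average of $\mu$ exceeds $\tau=\Lambda^3/n$. The whole interval is not selected, and each half has at least a third of the size of its parent. It follows that:

- the average of $\mu$ on each selected interval is at most $3\tau$;
- $\mu_k\le\tau$ outside the selected intervals;
- the selected intervals have total size at most $n/\Lambda\le n/(LR)$.

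Let $\Pi$ act on each selected interval as the orthogonal projection onto affine sequences, and as the identity elsewhere. An affine sequence on an interval $I$ satisfies $\max_Iz_k^2\le4|I|^{-1}\sum_Iz_k^2$. So (5) gives $|\bar J\Pi z|^2\le12\tau|z|^2$, and
$$\|\sqrt n\,\bar J\Pi\|_2\le\Lambda^2. \tag{6}$$

Define $\widetilde H'=F+\mathcal D^{-1}\big(\sqrt n\,\bar J(\Pi-I)\big)$. Each row of $\bar J(\Pi-I)$ is supported on the selected intervals and is orthogonal to affine sequences on each of them. By (1), $\widetilde H'=F$ outside these intervals. Hence $\widetilde H'$ differs from $H^l$ in at most $ln/(LR)$ columns. By (2) and (4),
$$\|\mathcal D\widetilde H'-T(W)\|_F\le4K^3,\qquad\text{where }\ T(W'):=G\circ(W'U)+\sqrt n\,\bar J\Pi. \tag{7}$$

**Step 4: count the possibilities.** Consider all tuples $(U,G,\bar J,\Pi)$ with the following properties:

- $U\in\mathcal U$;
- $G$ is a zero-one matrix whose first column is all ones, with at most $2\Lambda^2m$ changes in total along its rows;
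- $\bar J$ has at most $2\Lambda^2m$ nonzero entries, all in $m^{-2}\mathbb Z\cap[0,\Lambda]$;
- $\Pi$ comes from a family of disjoint intervals, and (6) holds;
- in at least $c_0m$ rows, $G$ is identically one and $\bar J$ is identically zero.

This family does not depend on $W$, and it contains every tuple constructed above. Its size is at most
$$e^{Km}\,(mn+1)^{2\Lambda^2m}\,(m^3n\Lambda+1)^{2\Lambda^2m}\,3^n\le e^{\Lambda^3m}.$$

Fix a tuple and let $W'$ be Gaussian. For unit vectors $a$ and $z$, the variable
$$a^\top(G\circ(W'U))z=\sum_ia_iW_i'U(G_i\circ z)$$
is centered Gaussian with variance at most $2K^2/m$. A net argument gives $\|G\circ(W'U)\|_2\le CK$ with probability at least $3/4$.

On the $c_0m$ distinguished rows, $T(W')$ equals $W'U$. Since $n=o(m)$, this submatrix has smallest singular value at least $c/K$ with probability at least $3/4$. Together with (6), we obtain $\mathbb P(T(W')\in\mathcal R_{\Lambda^3})\ge1/2$.

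Apply Theorem 1 again. W.h.p., every tuple has some $W'$ with $T(W')\in\mathcal R_{\Lambda^3}$ and $\|W-W'\|_F\le3\Lambda^{3/2}$. Take these matrices $T(W')$, one per tuple, as the new set $\mathcal U$. By (7),
$$\|\mathcal D\widetilde H'-T(W')\|_F\le4K^3+3K\Lambda^{3/2}\le\Lambda^3 .$$
This proves $P_l(\lceil\Lambda^3\rceil)$.

**Conclusion of (a).** Write the successive parameters as $K_l=m^{a_l}$. Then $a_0\le2\alpha$ and $a_l\le4C_1\sqrt{a_{l-1}}$. Since $L$ is fixed, we can choose $\alpha$ so that $a_l\le\varepsilon/2$ for all $l\le L$. This also ensures $K_l\le m$ throughout the induction. Take $\widetilde H$ from $P_L(K_L)$ and put $u=B^\top\widetilde H$. Then $u$ differs from $f_\Delta$ at no more than $n/R$ grid points, and $|\mathcal Du|\le4\sqrt mK_L\le m^{1/2+\varepsilon}$.

**Part (b).** Put $e_i=m^{-1/2}\operatorname{sign}(B_i)$ for $i\in S_L$ and $e_i=0$ otherwise. Since $B$ is independent of $S_L$, w.h.p. $\beta=B^\top e\ge c\sqrt m$. By Lemma 4(5), there is $v$ with
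$$v^\top H^{L-1}=u/\beta,\qquad|v|\le C|\mathcal Du|/\sqrt m .$$
Take $\Delta^L=ev^\top$ and leave the other layers unchanged. If $|\mathcal Du|/\sqrt m$ is at most a small enough constant, then $|v^\top h^{L-1}|\le1$ on $[0,1]$, so the units of $S_L$ stay nonnegative. The other units do not change. Thus $f_\Delta=f_0+\beta v^\top h^{L-1}$. ∎

## 4 GENERALIZATION AND MEMORIZATION

**Setting.** For the test loss we use one target for all widths:
$$f^\dagger(s)=\sum_{j\ge1}j^{-2}2^{-j}\cos(2^j\pi s).$$
The differentiated series converges uniformly, so $f^\dagger$ is $C^1$, with derivative bounded by $6$.

**Theorem 5** (Best Test Loss Near Initialization).

*(a) Let $f^*=f^\dagger$. For every $\varepsilon\in(0,1)$ there is $\alpha>0$ such that, w.h.p., $\mathcal L(\Delta)\ge m^{-1-\varepsilon}$ for all $\Delta\in\mathbb B(m^\alpha)$.*

*(b) For every Lipschitz $f^*$, w.h.p. some $\Delta$ with $\|\Delta\|_F=O(1/\log m)$ has $\mathcal L(\Delta)=O(m^{-1}\log^8m)$.*

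Hence no argument that keeps the weights in this neighborhood can give the rate $O(n^{-2})$ of MIR for all $C^1$ targets at width $n^{2-\varepsilon}$.

**Theorem 6** (Two Width Thresholds). *For every $\varepsilon\in(0,1)$ there is $\alpha>0$ such that, for each grid, the following hold w.h.p.*

*(a) If $m\le n^{4-\varepsilon}$ and $y_k=(-1)^k$, then $\widehat{\mathcal L}(\Delta)\ge\frac12-o(1)$ for all $\Delta\in\mathbb B(m^\alpha)$. If $m\ge n^{4+\varepsilon}$, every $y\in[-1,1]^n$ is fitted exactly by some $\Delta$ with $\|\Delta\|_F=o(1)$.*

*(b) If $m\le n^{3-\varepsilon}$ and $y_k=(-1)^k$, then $\widehat{\mathcal L}(\Delta)\ge\frac12-o(1)$ whenever $\|\Delta\|_2\le1$. If $m\ge n^{3+\varepsilon}$, every $y\in[-1,1]^n$ is fitted exactly by some $\Delta$ with $\|\Delta\|_2=o(1)$.*

The value $1/2$ is the loss of the zero predictor. The inputs are separated by $\delta\asymp1/n$. So in any convergence theorem for this model whose iterates stay in a small Frobenius ball, the required width $\mathrm{poly}(n,1/\delta)$ must have total degree at least four.

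**Proof sketch.** A function that oscillates with amplitude $a$ at spacing $1/n$ has curvature of order $an^2$, and discarding a vanishing fraction of the points does not change this. Theorem 2 allows $an^2\le m^{1/2+\varepsilon}$. A $C^1$ target can have $a$ close to $1/n$, while alternating labels have $a=1$. Full proofs are in Appendices A.3 and A.4.

**Remark.** We do not use Theorem 2 of MIR, which bounds the deviation from linearity by $\mathrm{polylog}(m)$ times the distance between inputs. It cannot hold for all labels. Four consecutive grid inputs satisfy $x_0-\gamma x_1+\gamma x_2-x_3=0$ with $\gamma=1+2\cos(\pi/n)$. This combination annihilates affine functions, but has absolute value $2+2\gamma$ on alternating labels, which SGD fits at polynomial width.

## 5 RELATED WORK

The random walk viewpoint and the aim of an estimate that depends only on the weight change come from MIR. Balduzzi et al. (2017) had earlier related the input gradient of a shallow random network to Brownian motion. The zeros of integrated Brownian motion were studied by McKean (1963). Expected breakpoint counts at initialization are due to Hanin & Rolnick (2019), Kogan et al. (2025) and Özkan & Hirsch (2026). Those theorems do not cover weights chosen after the initialization is seen. Daniely & Granot (2019) studied the sample complexity of classes with spectral and Frobenius constraints similar to ours.

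Allen-Zhu et al. (2019) and Zou & Gu (2019) prove convergence for deep networks at polynomial width. Karhadkar et al. (2024) bound the smallest eigenvalue of the tangent kernel in fixed dimension. The closest width lower bounds we know concern one hidden layer. Munteanu et al. (2022) use alternating labels on a circle, the example we borrow. They prove that width $\Omega(n)$ is necessary, and $\Omega(n\log n)$ for the linearized model. Bubeck et al. (2020) study the total weight needed for memorization, and Hsu et al. (2021) give approximation lower bounds for fixed random features.

For one hidden layer, the exponent $4$ follows quickly from the known bound on the variation of the slope by $C\sum_i|B_i||A_i|=O(\sqrt m)$; see Savarese et al. (2019). Iterating this bound loses a factor $\|W^l\|_F\asymp\sqrt m$ per layer. Depth does help when weights are unrestricted, since two hidden layers of width $O(\sqrt n)$ can memorize $n$ points (Yun et al., 2019).

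The best bound for deep networks that we can derive from earlier work uses the boundedness of ReLU on Sobolev spaces of order below $3/2$ (Bourdaud & Meyer, 1991). It gives the lower bound in Theorem 6(b). The construction in that theorem shows that no argument using spectral norms alone can pass the exponent $3$.

## 6 CONCLUSION

For one-dimensional input, fixed depth and a frozen input layer, a small change of weights cannot raise the curvature exponent of a Gaussian ReLU network above $1/2$, outside a small exceptional set. This fixes the least width at which the generalization and fitting guarantees used in MIR can be realized near initialization. We leave open whether SGD attains these widths, and whether the lower bounds survive training the input layer or dropping the spectral constraint.

## REFERENCES

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

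Anonymous. A mechanism of implicit regularization in deep learning. Manuscript under double-blind review, n.d.

D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, and B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? *ICML*, 2017.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30, 1975.

G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 97, 1991.

S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

A. P. Calderón and A. Zygmund. On the existence of certain singular integrals. *Acta Math.*, 88, 1952.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.

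B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. *ICML*, 2019.

D. Hsu, C. Sanford, R. Servedio, and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. arXiv:2102.02336, 2021.

K. Karhadkar, M. Murray, and G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.

J. Kogan, H. Jananthan, and J. Kepner. Complexity of one-dimensional ReLU DNNs. arXiv:2512.08091, 2025.

H. P. McKean. A winding problem for a resonator driven by a white noise. *J. Math. Kyoto Univ.*, 2, 1963.

A. Munteanu, S. Omlor, Z. Song, and D. Woodruff. Bounding the width of neural networks via coupled initialization: A worst case analysis. arXiv:2206.12802, 2022.

R. Özkan and C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac–Rice formulas. arXiv:2609.32695, 2026.

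P. Savarese, I. Evron, D. Soudry, and N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.

V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI*, 41, 1974.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C. Yun, S. Sra, and A. Jadbabaie. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. *NeurIPS*, 2019.

D. Zou and Q. Gu. An improved analysis of training over-parameterized deep neural networks. *NeurIPS*, 2019.

## A PROOFS

### A.1 Proof of Lemma 3

Let $\xi=n^{3/2}\mathcal D^{-1}X$ and $Q=K^{10}$. We use two events.

- **(G1)** For every interval $I$ of indices, $|\sum_{k\in I}X_k|\le K^2\sqrt{|I|}$.
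- **(G2)** For every integer $1\le r\le n$ and every affine function $a$ with both coefficients in $m^{-1}\mathbb Z\cap[-m^6,m^6]$, fewer than $Q$ points $t\in r\mathbb Z\cap[0,n-1]$ satisfy $|\xi_t-a(t)|\le2K^2r^{3/2}$.

**Step 1: both events are likely.** Each sum in (G1) has variance at most $K^2|I|$. So (G1) fails with probability at most $2m^2e^{-K^2/2}$.

For (G2), write $X=X'+K^{-1}\zeta$, with $\zeta$ standard Gaussian and independent of $X'$. Fix $r$ and $a$, and call $t$ a *visit* if it satisfies the inequality in (G2). The vector $X'$ and the coordinates $\zeta_k$, $k<t$, determine $\xi_0,\dots,\xi_t$. Given these, (1) shows that $\xi_{t+dr}$ is Gaussian with variance at least $K^{-2}(dr)^3/3$. Thus $t+dr$ is a visit with conditional probability at most $3K^3d^{-3/2}$.

Among $Q$ visits we can choose $K^2+1$ whose successive distances exceed $K^7r$. Summing over the first visit and the successive distances, we find that this has probability at most
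$$n\Big(\sum_{d>K^7}3K^3d^{-3/2}\Big)^{K^2}\le m\,(6/\sqrt K)^{K^2}\le me^{-K^2}.$$
There are at most $m^{16}$ pairs $(r,a)$. Since $K\ge\log m$, (G1) and (G2) hold together with probability at least $1-1/(2m)$. The rest of the proof is deterministic.

**Step 2: the number of crossings.** Fix $p$ and put $v=n^{3/2}u$. Let
$$b=\big\lceil\exp\sqrt{\log m\log K}\,\big\rceil,\qquad\ell=\lceil\log n/\log b\rceil .$$
Form the tree whose nodes of height $i\in\{0,\dots,\ell\}$ are the nondegenerate intervals $[jb^i,(j+1)b^i]\cap[0,n-1]$. Call a node *cheap* if the sum of $p_k^2$ over its interior integers is at most $b^{-3}$. Leaves are cheap, and so are all descendants of a cheap node.

We claim that a cheap node has fewer than $Q$ children containing two or more crossings. Let the node have height $i\ge1$ and put $r=b^{i-1}$. The second differences of $v-\xi$ are the $p_k$. By Cauchy–Schwarz, there is an affine function $a$ such that, throughout the node,
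$$|v_t-\xi_t+a(t)|\le(br)^{3/2}b^{-3/2}=r^{3/2}.$$

Consider a child with at least two crossings. The increments of $v$ on it take both signs, and by (G1) they differ from one another by at most $(K^2+1)\sqrt r$. Each increment is therefore at most this large in absolute value. Since $v$ crosses zero in the child, the child's left endpoint $t\in r\mathbb Z$ has $|v_t|\le(K^2+1)r^{3/2}$. Consequently
$$|\xi_t-a(t)|\le(K^2+2)r^{3/2}.$$

Suppose there were $Q$ such children. By (1) and (G1), $|\xi_t|\le3K^2n^{3/2}$ for all $t$. So $|a|\le m^4$ at two distinct integers of $[0,n-1]$, and both coefficients of $a$ lie in $[-m^6,m^6]$. Rounding them to $m^{-1}\mathbb Z$ changes $a$ by at most $1$ on $[0,n-1]$. This contradicts (G2) and proves the claim.

Let $M_i$ be the largest number of crossings in a cheap node of height $i$. Then $M_0\le1$ and $M_i\le b+QM_{i-1}$, so $M_i\le2bQ^\ell$. Nodes of the same height have disjoint interiors, so at most $\ell b^3|p|^2$ nodes are not cheap. The maximal cheap nodes partition the edges, and there are at most $1+\ell b^4|p|^2$ of them. Therefore
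$$N(u)\le2bQ^\ell(1+\ell b^4|p|^2).$$
Since $\ell\le2\sqrt{\log m/\log K}$, we have $Q^\ell\le\exp(20\sqrt{\log m\log K})$. This gives the required bound on $N(u)$.

**Step 3: the slopes at the crossings.** Let $(k_j,k_j+1)$, $1\le j\le N=N(u)$, be the crossings in order, and put
$$\sigma_j=n(u_{k_j+1}-u_{k_j})=(X+p)_0+n^{-1/2}\sum_{k=1}^{k_j}(X+p)_k .$$
These slopes alternate in sign, so $|\sigma_j|\le|\sigma_j-\sigma_{j-1}|$ for $j\ge2$. By (G1) and Cauchy–Schwarz,
$$Z(u)\le|\sigma_1|+\sum_{j\ge2}|\sigma_j-\sigma_{j-1}|\le(2K^2+2|p|)+(K^2\sqrt N+|p|).$$
Finally, $\log K\le\sqrt{\log m\log K}$, so a large enough $C_1$ bounds both terms in the lemma. ∎

### A.2 Proof of Lemma 4

Part 1 is standard. On its event, for $\|\Delta\|_2\le1$, all the curves $g^l,h^l$ and their almost everywhere derivatives have norm at most $C$.

**Part 2.** We use induction on the layer. Condition on its input curve $h$, which is $x$ or $h^{l-1}$. There is a unit vector $e$ with $e^\top h\ge c$ on $[0,1]$. For $x$, take the third coordinate vector. For $h^{l-1}$, take $m^{-1/2}(1,\dots,1)$ and use the induction hypothesis.

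Write a row $w$ of the weight matrix as $\sqrt{m/2}\,w=\zeta e+z$, where $\zeta$ is standard normal and $z$ is an independent standard Gaussian in $e^\perp$. Then
$$\mathbb E\sup_s|z^\top h(s)|\le|h(0)|+\int_0^1|h'|\le C .$$
With probability bounded below by a constant, this supremum is at most $2C$ and $\zeta\ge(2C+1)/c$. In that case $w^\top h\ge m^{-1/2}$ on $[0,1]$. The rows are independent, so a Chernoff bound completes the induction.

**Part 3.** Let $d$ be the change in $g^l$ caused by $\Delta$. Then $|d|\le C\omega$ and $|d'|\le C$, so
$$\sum_i\sup_sd_i(s)^2\le|d(0)|^2+2\int_0^1|d||d'|\le C\omega .$$
At most $C\omega m$ units have $\sup_s|d_i(s)|\ge m^{-1/2}$. Choose $\omega$ with $C\omega\le c_0$ and use part 2.

**Part 4.** Let $\Gamma=\mathbb E[(H^0)^\top H^0]$. By Cho & Saul (2009), $\Gamma_{jk}=\kappa(x(s_j)^\top x(s_k))$, where
$$\kappa(\cos\beta)=\cos\beta+(\sin\beta-\beta\cos\beta)/\pi .$$
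Hence $\Gamma_{jk}=\Psi(\pi(s_j-s_k))$, with $\Psi(t)=\kappa((1+\cos t)/2)$.

On $[0,2\pi]$ the corresponding angle is $\beta=2\arcsin(\sin(t/2)/\sqrt2)$. So $\Psi$ is even, $2\pi$-periodic and smooth on $[0,2\pi]$, and near zero
$$\Psi(t)=\frac{1+\cos t}2+\frac{|t|^3}{6\sqrt2\,\pi}+O(t^4).$$
Integration by parts gives Fourier coefficients $\widehat\Psi(j)=cj^{-4}+O(|j|^{-5})$ with $c>0$.

Every Fourier coefficient is positive. Indeed, $\kappa(0),\kappa'(0)>0$ and $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$, so the Taylor coefficients of $\kappa$ are nonnegative and infinitely many are positive. Also, $(1+\cos t)^q$ has positive Fourier coefficients at all frequencies $|j|\le q$. Thus $\widehat\Psi(j)\asymp(1+j^2)^{-2}$.

The reproducing kernel space of $\Psi$ is therefore the periodic Sobolev space of order two. Restricting to the half circle, we find that $u^\top\Gamma^{-1}u$ is comparable to the least value of $\int_0^1(\psi^2+\psi'^2+\psi''^2)$ over functions with $\psi(s_k)=u_k$.

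This least value is comparable to $|\mathcal Du|^2$. In one direction, $n^2$ times a second difference is a local average of $\psi''$. In the other, take the natural cubic spline, extended affinely beyond the grid. Its second derivatives $M_k$ at the knots solve
$$(M_{k-1}+4M_k+M_{k+1})/6=\sqrt n\,(\mathcal Du)_k,\qquad M_0=M_{n-1}=0 .$$
This gives $\int\psi''^2\le|M|^2/n\le9|\mathcal Du|^2$, and the boundary coordinates control the affine part. We conclude that $cI\preceq\mathcal D\Gamma\mathcal D^\top\preceq CI$.

It remains to pass to finite width. The function $A_i^\top x(s)$ has at most two zeros, so the derivative of its positive part has variation at most $C|A_i|$. Hence row $z_i$ of $\mathcal DH^0$ satisfies $|z_i|^2\le Cn|A_i|^2$. W.h.p., $\max_i|A_i|^2\le m^{-1}\log^2m$ and $3\le\sum_i|A_i|^2\le12$. Condition on these lengths. The matrices $z_iz_i^\top$ are independent and have norm at most $C/\log^2m$. By homogeneity, their expectations sum to $\frac16\sum_i|A_i|^2\,\mathcal D\Gamma\mathcal D^\top$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) puts the extreme eigenvalues of $\sum_iz_iz_i^\top$ within a factor two of those of its mean, except with probability $2ne^{-c\log^2m}$.

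**Part 5.** The rows $S_l$ of $\mathcal DH^l$ coincide with those of $W^l\mathcal DH^{l-1}$. By induction from part 4, it suffices to show that $|(W^lz)_S|\ge c$ for all sets $S$ of size at least $2c_0m$ and all unit vectors $z$ in a fixed $n$-dimensional subspace.

For fixed $z$, the probability that at least $c_0m$ coordinates of $W^lz$ have absolute value below $\gamma/\sqrt m$ is at most $2^m\gamma^{c_0m}$. This is at most $e^{-m}$ for a small constant $\gamma$. Outside this event, $|(W^lz)_S|\ge\gamma\sqrt{c_0}$ for every such $S$. Take a union bound over a net of mesh $\gamma\sqrt{c_0}/6$, which has $e^{O(n)}$ points, and use $\|W^l\|_2\le3$. ∎

### A.3 Proof of Theorem 5

**Part (a).** Choose $n=2^j$ with $m^{1/2+\varepsilon/4}\le n<2m^{1/2+\varepsilon/4}$, and apply Theorem 2(a) with $\varepsilon/8$. Its failure probability is bounded uniformly in $\theta$. By Fubini's theorem and Markov's inequality, w.h.p. its conclusion holds for all $\theta$ outside a set of measure at most $m^{-\alpha}$.

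Write $\partial^2f(s)=f(s+1/n)-2f(s)+f(s-1/n)$ and $I=[1/n,1-1/n]$. Each exceptional grid point affects at most three second differences. Averaging over $\theta$ gives, for every $\Delta\in\mathbb B(m^\alpha)$,
$$\int_I\min\{|\partial^2f_\Delta|^2,\,144n^{-2}\}\le\frac{m^{1+\varepsilon/4}}{n^4}+\frac{Cm^{-\alpha}}{n^2}\le\frac{m^{-c}}{n^2}. \tag{8}$$

The terms of $f^\dagger$ are orthogonal on $[0,1]$. The operator $\partial^2$ multiplies each by a scalar, which is $-4$ for the $j$-th term. Since also $|\partial^2f^\dagger|\le12/n$,
$$\int_I|\partial^2f^\dagger|^2\ge8j^{-4}n^{-2}-288n^{-3}. \tag{9}$$
The same pointwise bound gives
$$|\partial^2f^\dagger|^2\le2|\partial^2(f_\Delta-f^\dagger)|^2+2\min\{|\partial^2f_\Delta|^2,\,144n^{-2}\}.$$
Integrate over $I$, and use (8), (9) and $\|\partial^2\psi\|_{L^2(I)}\le4\|\psi\|_{L^2[0,1]}$. As $j=O(\log m)$, we obtain $\mathcal L(\Delta)\ge cj^{-4}n^{-2}\ge m^{-1-\varepsilon}$.

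**Part (b).** Take a grid with $n=\lfloor m/\log^4m\rfloor$. Given the hidden layers, the values $f_0(s_k)$ and the slopes $n(f_0(s_{k+1})-f_0(s_k))$ are centered Gaussians. Their variances are bounded, by Lemma 4(1). W.h.p. they are all at most $\log m$ in absolute value.

The grid values of $f^*-f_0$ thus extend to a function on $\mathbb R$ whose supremum and Lipschitz constant are $O(\log m)$. Convolve it with a smooth bump of width $m^{-1/2}\log^2m$, and let $u$ be the resulting grid values. Then
$$\max_k|u_k-(f^*-f_0)(s_k)|\le\frac{C\log^3m}{\sqrt m},\qquad|\mathcal Du|\le\frac{C\sqrt m}{\log m}.$$
Theorem 2(b) realizes $f_0+u$ with $\|\Delta\|_F\le C/\log m$. The resulting network is $C\sqrt m$-Lipschitz, so
$$\sup_s|f_\Delta-f^*|\le\frac{C\log^3m}{\sqrt m}+\frac{C\sqrt m}n\le\frac{C\log^4m}{\sqrt m}.\qquad∎$$

### A.4 Proof of Theorem 6

**Lower bounds.** The second differences of alternating labels are $\pm4$, and the second difference operator has norm at most $4$. It therefore suffices to find a set $I$ of $(1-o(1))n$ interior indices with
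$$\frac1n\sum_{k\in I}|\partial^2f_\Delta(s_k)|^2=o(1). \tag{10}$$
Indeed, (10) implies $4|(f_\Delta(s_k)-y_k)_k|\ge4\sqrt{|I|}-o(\sqrt n)$, so $\widehat{\mathcal L}(\Delta)\ge\frac12-o(1)$.

For (b), let $\|\cdot\|_{(\sigma)}$ be the $L^2$ Sobolev norm of order $\sigma=3/2-\varepsilon/4$. Bourdaud & Meyer (1991) prove that $\|\,|\psi|\,\|_{(\sigma)}\le C_\sigma\|\psi\|_{(\sigma)}$ on $\mathbb R$ whenever $0<\sigma<3/2$. The same bound follows for $\phi(\psi)$, and on $[0,1]$ by extension. Since this is a Hilbert norm, a matrix $M$ multiplies $\sum_i\|h_i\|_{(\sigma)}^2$ by at most $\|M\|_2^2$. Hence $\|f_\Delta\|_{(\sigma)}\le C\sqrt m$ whenever $\|\Delta\|_2\le1$. By Cauchy–Schwarz,
$$|\partial^2f_\Delta(s_k)|^2\le\Big(\frac2n\Big)^{2\sigma-1}\int_{s_k}^{s_{k+1}}\!\!\int_{s_{k-1}}^{s_k}\frac{|f_\Delta'(s)-f_\Delta'(t)|^2}{|s-t|^{2\sigma-1}}\,dt\,ds .$$
These double integrals sum to at most $C\|f_\Delta\|_{(\sigma)}^2$. With $I$ the set of all interior indices, the left side of (10) is thus at most $Cm\,n^{-3+\varepsilon/2}=o(1)$.

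For (a), the case $n>m^{0.9}$ is covered by (b). Otherwise apply Theorem 2(a) with $\varepsilon/16$, and remove the exceptional indices and their neighbors. Since $n^4\ge m^{1+\varepsilon/4}$, the left side of (10) is at most $m^{1+\varepsilon/8}/n^4=o(1)$.

**Upper bound in (a).** W.h.p. $|f_0(s_k)|\le\log m$ for all $k$. Then $u_k=y_k-f_0(s_k)$ satisfies $|\mathcal Du|\le Cn^2\log m=o(\sqrt m)$. Apply Theorem 2(b).

**Upper bound in (b).** We change only the rows $S=\{1,\dots,q\}$ of $W^L$, where $q=\lceil m/\log m\rceil\ge n$. Let $H=H^{L-1}$ and $H^+=(H^\top H)^{-1}H^\top$. By Lemma 4(5) and $\|\mathcal D\|_2\le Cn^{3/2}$, we have $\|H^+\|_2\le Cn^{3/2}$.

The units of $S$ must produce the residuals $r_k=y_k-\sum_{i\notin S}B_ih_i^L(s_k)$. W.h.p., $|r_k|\le2\log m$ for all $k$ and all $y\in[-1,1]^n$. W.h.p. also, $\sum_{i\in S}B_i^2\le Cq$, and the positive and negative parts of $(B_i)_{i\in S}$ each sum to at least $cq$.

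Fix $y$, draw independent uniform signs $\chi_{ik}$, and put $M_{ik}=\chi_{ik}\mathbf 1\{B_ir_k>0\}$ for $i\in S$. The norm bound for matrices with independent bounded centered entries, together with Hoeffding's inequality, gives a choice of signs for which
$$\|M\|_2\le C\sqrt q,\qquad\sum_{i:\,M_{ik}=1}|B_i|\ge cq\quad\text{whenever }r_k\ne0 .$$
Multiply column $k$ of $M$ by $|r_k|/\sum_{i:M_{ik}=1}|B_i|$, or by zero if $r_k=0$, and call the result $P$. Then $\sum_{i\in S}B_i\phi(P_{ik})=r_k$ and $\|P\|_2\le C\log m/\sqrt q$. Set
$$\Delta^L_S=PH^+-W^L_SHH^+ .$$
Since $(W_S^L+\Delta_S^L)H=P$, the network fits $y$ exactly. The projection $HH^+$ has rank $n\le q$ and is independent of $W^L$, so w.h.p.
$$\|\Delta\|_2\le\frac{Cn^{3/2}\log m}{\sqrt q}+C\sqrt{\frac qm}=o(1).\qquad∎$$
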